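# Size-constrained swapping on sparse block models returns a spectral cut

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper we ask which partitions the cluster-size constrained swap algorithm of Avrachenkov and Mironov can return when the graph has more than two hidden blocks. We consider a Stochastic Block Model (SBM) with a fixed number of blocks, independent labels and equal expected degrees. We assume that the blocks are ordered along a line in the sense of stochastic monotonicity, which covers generic assortative models with three blocks. We also assume that the signal-to-noise ratio and the inverse edge density exceed a large power of $\log n$. We prove that the block composition of the output then has only two possible limits. After $O(n)$ steps the black nodes fill the blocks in the order of the leading eigenvector, from one end or from the other, each with probability tending to $1/2$. Hence the "one-vs-rest" technique cannot extract an inner block. In a three-block example the resulting bisection is worse than the optimum by an arbitrarily large constant factor. On the mean-field and dense versions of the same example, the algorithm approaches the optimum with probability bounded away from zero.**

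## I. Introduction

Avrachenkov and Mironov [1] split a network into two folds of prescribed sizes by repeatedly swapping the colours of two random nodes. They analyse this algorithm on the mean-field SBM with two blocks, where about two restarts suffice to avoid the wrong local minimum. For more folds they suggest the "one-vs-rest" technique. This raises a question: if the prescribed size is the size of one of several hidden blocks, will a few restarts find that block?

Let us mention the main classes of related results. The first class concerns local search from a random start on two equal blocks with edge probabilities $p>q$. Jerrum and Sorkin [2] proved exact recovery by the Metropolis algorithm for $p-q\ge n^{-1/6+\varepsilon}$. Carson and Impagliazzo [3] proved it for randomized hill-climbing with $p-q=\Omega(n^{-1/4}\log^3n)$, and for a special variant with exponent $-1/2$. Louvain-type swaps are treated in [4]. These results need polynomially growing degrees. So does the work of Goel and Sah [5], who follow the amplification of a random initial lead by synchronous majority dynamics.

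The second class starts from a configuration that is already informative, or already bad. Avrachenkov and Goldsztajn [6] derive a differential equation for Glauber dynamics when a positive share of the labels is revealed. Bhamidi et al. [7] exhibit traps for modularity-based local search with three or more blocks. Neither work says which minimum a random start selects. Finally, linear averaging dynamics follow the second eigenvector because they perform the power method [8], and cuts along that eigenvector can be poor [9].

We show that on sparse graphs the greedy swap algorithm also begins by performing the power method. It multiplies the initial imbalance, of order $n^{-1/2}$, by a large factor and keeps only the leading eigendirection (Proposition IV.5). For ordered models this determines the block composition of the output (Proposition V.2). Both statements hold when the signal-to-noise ratio and the inverse edge density exceed a power of $\log n$, so they include polylogarithmic degrees. In Section VI we show that the mean-field SBM gives a qualitatively different answer.

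The difficulty is that the number of nodes updated more than once can be much larger than $\sqrt n$, so these nodes cannot be discarded. We use the fact that the algorithm compares *pairs* of nodes, and that the early pairs form a forest. This lets us resample one node while keeping the whole run unchanged. We then apply a variant of Chatterjee's concentration argument [10].

## II. SBM with ordered blocks

Fix $k\ge2$, positive numbers $\pi_1,\dots,\pi_k$ with sum 1, and a symmetric matrix $B$ with $B_{ab}\ge-1$. As in [1], we require equal expected degrees, that is, $\sum_bB_{ab}\pi_b=0$ for every $a$.

Each of the $n$ nodes receives an independent label $x_v$ with law $\pi$, and $V_a=\{v:x_v=a\}$. Given the labels, the edges $uv$ appear independently with probabilities $p_{x_ux_v}$, where
$$p_{ab}=p\,(1+\theta B_{ab}).$$
Here $p$ and $\theta\in(0,1]$ may depend on $n$. The *mean-field SBM* is the complete graph with these probabilities as weights. Put
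$$d=np,\qquad \lambda=\theta\sqrt d,\qquad \omega=\min\{\lambda,\;p^{-1/2}\}.$$
Thus $\lambda^2$ is the order of the usual signal-to-noise ratio.

We equip $\mathbb R^k$ with the inner product $\langle y,z\rangle=\sum_a\pi_ay_az_a$ and the corresponding norm. The operator $M=B\,\mathrm{diag}(\pi)$ is self-adjoint, vanishes on constants and preserves $\mathbb R^k_0=\{z:\sum_a\pi_az_a=0\}$. Let $\kappa$ be its largest eigenvalue on $\mathbb R^k_0$, with unit eigenvector $\varphi$.

We call the model *ordered* if $M$ maps every nonconstant nonincreasing vector to a strictly decreasing one. This is a strict form of stochastic monotonicity [11]: nodes in earlier blocks tend to have their neighbours in earlier blocks. For $k=2$ it is the condition $p_{11}+p_{22}>2p_{12}$ of [1].

**Proposition II.1.**

1) *In an ordered model $\kappa$ is positive and simple, and $\varphi$ can be taken strictly decreasing.*
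2) *Let $k=3$, let $M$ be positive semidefinite with $\kappa$ simple, and let $\varphi$ have distinct entries. Then the model is ordered once the blocks are sorted by $\varphi$.*

*Proof.* In the coordinates $z_a-z_{a+1}$ an ordered $M$ has positive entries, so 1) is the Perron–Frobenius theorem.

For 2), the nonincreasing vectors of $\mathbb R^3_0$ form a cone spanned by the centred indicators of $\{1\}$ and $\{1,2\}$. Their inner product is $\pi_1\pi_3>0$, and $\varphi$ is interior to the cone. So each generator $y$ has $\langle y,\varphi\rangle>0$. If $\kappa'\ge0$ is the other eigenvalue, then $My=\kappa'y+(\kappa-\kappa')\langle y,\varphi\rangle\varphi$ is strictly decreasing. □

## III. Description of the algorithm

Fix $\rho\in(0,1)$. The initial configuration $\sigma_0\in\{\pm1\}^n$ has $\lfloor\rho n\rfloor$ black ($+1$) nodes chosen uniformly at random. The *field* of a node is $h_\sigma(v)=\sum_{w\sim v}\sigma(w)$.

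At each step we draw a uniformly random pair of nodes. If one node $u$ is black, the other node $v$ is white and $h_\sigma(v)>h_\sigma(u)$, we swap their colours. This inequality says that the sum of the two local energies is positive, so this is Algorithm 1 of [1]. Drawing only pairs of different colours would merely remove idle steps. We write $\sigma_j$ for the configuration after $j$ steps.

Let $y_a(\sigma)$ be the share of black nodes in $V_a$. It is convenient to use the vectors $\chi(v),z(\sigma)\in\mathbb R^k_0$ given by
$$\chi_a(v)=\frac{\mathbf 1\{x_v=a\}}{\pi_a}-1,\qquad z(\sigma)=\frac1n\sum_v\chi(v)\sigma(v),$$
and to write $z_j=z(\sigma_j)$. Note that $(M\chi(v))_a=B_{ax_v}$. Also $z_a=2(y_a-\rho)+o(1)$ when the block sizes are typical. Finally, let
$$\varsigma=\operatorname{sign}\langle\varphi,z_0\rangle=\operatorname{sign}\sum_v\varphi_{x_v}\sigma_0(v).$$
By the central limit theorem each sign has probability $1/2+o(1)$.

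Constants $c,c',\dots>0$ and those in $O(\cdot)$ may depend on $\pi,B,\rho$. An event is *very likely* if it fails with probability smaller than every fixed power of $1/n$.

## IV. The first phase

In this section $\omega\ge(\log n)^{C_0}$, and
$$L=\omega^{2/C_0}\ge\log^2n,\qquad J^*=\lceil Ln/\lambda\rceil,\qquad t=J^*/n.$$
We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le L^CY$ for an absolute constant $C$ and all large $n$. The absolute constant $C_0$ is taken so large that every power of $L$ which appears is below $\omega^{1/100}$. We repeatedly use
$$t\lambda\lesssim1,\qquad \lambda/\sqrt n\le1/\omega,\qquad \lambda/n\le\theta p,\qquad t\theta p\lesssim\omega^{-1}n^{-1/2}.$$

### A. Separating the noise

Draw the first $J^*$ pairs in advance and regard them as edges of an auxiliary multigraph. Let $T$ be the set of nodes they touch. With probability $1-O(1/L)$ the following hold:

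- the pairs form a forest whose components have at most $L$ nodes;
- at most $Lt^2n$ pairs are not isolated edges of this forest;
- $\sum_{v\in T}2^{\deg v}\le Ltn$, where the degrees are taken in the forest;
- at least $\rho(1-\rho)J^*$ isolated pairs have different colours in $\sigma_0$.

Indeed, the expected number of cycles is $O(t^2)$, and that of subtrees with $i$ nodes is at most $n(Ct)^{i-1}$. The next two items follow from Markov's inequality, and the last from the second item and Chernoff's bound.

Let $N_\pm$ be the numbers of untouched nodes of each colour. Very likely we can choose a set $R$ of untouched nodes with exactly $\lfloor\pi_a(N_\pm-L\sqrt n)\rfloor$ nodes of label $a$ and colour $\pm$, looking only at untouched labels. Put $S=V\setminus R$. Then $|S\setminus T|\lesssim\sqrt n$, $|S|\lesssim tn$, and
$$\sum_{w\in R,\ \sigma_0(w)=\pm1}\chi(w)=O(1).\tag{1}$$

We condition on $\sigma_0$, the pairs and the untouched labels. The labels on $T$ remain independent with law $\pi$. Let $A$ be the adjacency matrix. For $v\in T$ and $j\le J^*$, the field of $v$ before step $j$ is
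$$H_v(j)=g_v+\sum_{w\in S}A_{vw}\sigma_{j-1}(w),\qquad g_v=\sum_{w\in R}A_{vw}\sigma_0(w).$$
Given the labels, the $g_v$ are independent of each other and of the graph on $S$. Let $\mu=p\sum_{w\in R}\sigma_0(w)$, and let $\nabla$ denote the discrete difference.

**Lemma IV.1.** *There are positive probability mass functions $f,\nu_1,\dots,\nu_k$ on $\mathbb Z$ with the following properties.*

1) *$\nu_a$ is within $e^{-cL^2}$ in total variation of the law of $g_v$ given $x_v=a$.*
2) *For each of these functions $\nu$, uniformly on $\mathbb Z$, we have $\nabla\log\nu\lesssim d^{-1/2}$ and $\nabla^2\log\nu\lesssim d^{-1}$. Also $\log(\nu_a/f)\lesssim\theta p$.*
3) *The function $s(g)=\sqrt d\,\log\big(f(g-1)/f(g)\big)$ is nondecreasing. For a constant $K_0$, it is at least 1 for $g\ge\mu+K_0\sqrt d$ and at most 0 for $g\le\mu-K_0\sqrt d$.*

*Proof.* Let $\nu$ be the law of $\sum_{w\in R}\sigma_0(w)\xi_w$, where the $\xi_w$ are independent Bernoulli variables with means $p+\zeta p'_w$. Here $p'_w=\theta pB_{ax_w}$ and $\zeta\in[0,1]$. By (1), $\nu$ has mean $\mu+o(1)$ and variance of order $d$.

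For an integer $g$ with $|g-\mu|\le4L\sqrt d$, choose $u$ such that the tilted law $\nu^u(i)\propto e^{ui}\nu(i)$ has mean $g$. Then $u$ is of the order of $(g-\mu+o(1))/d$, and $\nu^u$ is again the law of a signed Bernoulli sum with variance of order $d$. The local limit theorem gives $\nu^u(g)\asymp d^{-1/2}$. The characteristic function of $\nu^u$ is bounded by $e^{-cd\xi^2}$ on $[-\pi,\pi]$, so $\nabla^i\nu^u=O(d^{-(i+1)/2})$ for $i=1,2$. Hence
$$\nabla\log\nu(g)=-u+O(d^{-1/2}),\qquad \nabla^2\log\nu(g)=O(1/d).$$
The same estimates hold for the law $\nu^{(w)}$ with the term $w$ omitted. Therefore
$$\partial_\zeta\nu(g)=\sum_wp'_w\big[\nu^{(w)}(g-\sigma_0(w))-\nu^{(w)}(g)\big]=\sum_wp'_w\big[\nu(g-\sigma_0(w))-\nu(g)+\tilde O(p/d)\,\nu(g)\big].$$
By (1), the $p'_w$ sum to $O(\theta p)$ within each colour. Thus $\partial_\zeta\log\nu(g)\lesssim\theta p$.

Let $f$ and $\nu_a$ be the laws at $\zeta=0$ and $\zeta=1$. Being a convolution of Bernoulli laws, $f$ is log-concave. This proves 2) and 3) in the central range.

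To extend them to $\mathbb Z$, continue $\log f$ linearly beyond distance $3L\sqrt d$ from $\mu$. Multiply $\log(\nu_a/f)$ by a smooth cutoff in $(g-\mu)/(L\sqrt d)$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$, and normalise. The bounds are preserved, and 1) follows from Bernstein's inequality. □

Until the end of this section we draw $g_v$ from $\nu_{x_v}$. This changes the law of the labels and of the first $J^*$ steps by at most $ne^{-cL^2}$ in total variation.

### B. Resampling one node

Fix a horizon $J\le J^*$ and consider the forest of the first $J$ pairs, with node set $T_J$. Let $C(v)$ be the component of $v$, taken empty if $v\notin T_J$. Let $I(v)$ be the set of steps $j\le J$ that use $v$, and put $\ell_v=|I(v)|$.

The *record* $Y$ consists of the difference of the two fields at each step $j\le J$ and, in each component, one of the two fields at its first step. The record determines $\sigma_0,\dots,\sigma_J$.

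Since the pairs form a forest, for every graph $A_S$ on $S$ the map $(g_v)_{v\in T_J}\mapsto Y$ is a bijection between integer lattices. To invert it, read the trajectory from $Y$ and solve for $g$ along each tree. Hence
$$\mathrm P(x,A_S,Y)=\mathrm P(x)\,\mathrm P(A_S\mid x)\prod_{v\in T_J}\nu_{x_v}\big(g_v(Y,A_S)\big).\tag{2}$$

For $\mathbf c\in\{\pm1\}^{I(v)}$, suppose that $\mathbf c_j$ is added to $H_v(j)-g_v$ for every $j\in I(v)$. Let $e_v(\mathbf c)\in\mathbb Z^{C(v)}$ be the change of $g$ that keeps $Y$ fixed. It is linear in $\mathbf c$, and its entries are at most 3 in absolute value.

Define the *pattern* $\mathbf c_v(w)=(\sigma_{j-1}(w))_{j\in I(v)}$. With $Y$ fixed, adding the edge $vw$ changes $g$ by
$$e_v(\mathbf c_v(w))+e_w(\mathbf c_w(v)).\tag{3}$$

Let $\Gamma$ be the set of sequences in $\{\pm1\}^J$ that, for some $v\in T_J$, change sign only immediately after steps of $I(v)$. It is a deterministic set of size $\tilde O(tn)$ which contains every trajectory $(\sigma_{j-1}(v))_{j\le J}$ with $v\in T_J$. For $\gamma\in\Gamma$, $w\in S$ and $e=e_w(\gamma|_{I(w)})$, put
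$$r_w^\gamma=\prod_{u\in C(w)}\frac{\nu_{x_u}(g_u+e_u)}{\nu_{x_u}(g_u)}.$$
Let $\tilde r_w^\gamma$ be the same product with $f$ in place of every $\nu_{x_u}$. By Lemma IV.1, both are $1+\tilde O(d^{-1/2})$, and they differ by $\tilde O(\theta p)$. Each changes by $\tilde O(1/d)$ when one coordinate of $g$ changes by 1.

We track four statistics, with maxima over $v\in T_J$, patterns $\mathbf c$ and $\gamma\in\Gamma$:
$$U=\max_{j\le J}|z_j|,\qquad U_0=\max\Big|\frac1n\sum_{w\in S}\chi(w)\mathbf 1\{\mathbf c_v(w)=\mathbf c\}\Big|,$$
$$U_1=\max\Big|\frac{\sqrt d}n\sum_{w\in S}\chi(w)\mathbf 1\{\mathbf c_v(w)=\mathbf c\}(\tilde r_w^\gamma-1)\Big|,\qquad U_2=\max\Big|\frac{\sqrt d}n\sum_{w\in S}\chi(w)(r_w^\gamma-1)\Big|.$$
By (1) and $|S|\lesssim tn$, all four are always $\tilde O(t)$.

Given the labels, the terms of $U_2$ are centred and are independent across components. So, with $q=\log^2n$, Hoeffding's inequality gives
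$$\|U_2\|_q\lesssim\sqrt{t/n}.\tag{4}$$

For $v\in T_J$, let $\mathcal G_v$ be generated by $Y$, the labels other than $x_v$, and the graph on $S\setminus\{v\}$. Consider two configurations that agree on $\mathcal G_v$, in which $v$ has $D$ and $D'$ neighbours in $S$. Outside $C(v)$, formula (3) changes $g$ only on components adjacent to $v$. Therefore
$$z_j,\ U,\ U_0\ \text{ differ by }O(1/n),\qquad U_1,\ U_2\ \text{ differ by }\tilde O\Big(\frac1n+\frac{D+D'}{n\sqrt d}\Big).\tag{5}$$

Put $\mathcal E=\theta U_0+\theta U_1+\lambda U_2+\theta p$ and $m=\lfloor p\sum_{w\in S}\sigma_0(w)\rfloor$. A bar denotes conditional expectation given $\mathcal G_v$.

**Lemma IV.2.** *For $v\in T_J$ the following hold.*

1) $\mathrm E[\chi(v)\mid\mathcal G_v]\lesssim\lambda\bar U+2^{\ell_v}\bar{\mathcal E}$.
2) *Let $\psi\lesssim1$ be a function of $Y$ and $g|_{C(v)}$ that changes by $\tilde O(d^{-1/2})$ when one coordinate of $g$ changes by 1. Then* $\mathrm E[\chi(v)\psi\mid\mathcal G_v]\lesssim2^{\ell_v}(\lambda\bar U_0+\bar{\mathcal E}+p)$.
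3) *If $C(v)$ is a single pair, drawn at step $j$, then*
$$\mathrm E[\chi(v)\mid\mathcal G_v]=\lambda\,s(H_v(j)-m)\,M\bar z_{j-1}+\tilde O\big(\bar{\mathcal E}+\omega^{-1/2}\lambda\bar U+(\lambda\bar U)^2\big).$$

*Proof.* Condition on $\mathcal G_v$ and let $\alpha=(A_{vw})_{w\in S\setminus\{v\}}$. By (3), $g$ is an affine function of $\alpha$, defined for all integer vectors. Put
$$W(\alpha)=f(g_v)\prod_{u\in T_J\setminus\{v\}}\nu_{x_u}(g_u).$$
Let $\mathrm P_{a,\zeta}$ make the $\alpha_w$ independent Bernoulli variables with means $p+\zeta p'_w$, where $p'_w=\theta pB_{ax_w}$. Let $Z_{a,\zeta}(\psi)=\mathrm E_{a,\zeta}[W\psi]$.

By (2), the conditional law of $(x_v,\alpha)$ is proportional to $\pi_a\mathrm P_{a,1}(\alpha)W(\alpha)$, up to a factor $1+\tilde O(\theta p)$. Hence
$$\mathrm E[\chi_a(v)\psi\mid\mathcal G_v]=\frac{Z_{a,1}(\psi)-\sum_b\pi_bZ_{b,1}(\psi)}{\sum_b\pi_bZ_{b,1}(1)}+\tilde O(\theta p).\tag{6}$$
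Since $Z_{a,0}$ does not depend on $a$, it remains to estimate derivatives in $\zeta$.

*The interpolating laws.* Let $\mathrm E'$ refer to the law proportional to $\mathrm P_{a,\zeta}W$, with $x_v=a$. We have $W(\alpha+1_w)/W(\alpha)=1+\tilde O(d^{-1/2})$. So, given any of the other coordinates, $\alpha_w=1$ has probability $(p+\zeta p'_w)(1+\tilde O(d^{-1/2}))$. The same holds, with $\zeta=1$, under the true law given $\mathcal G_v$ and $x_v=a$. This has two consequences.

First, the number of neighbours of $v$ in $S$ has mean $\tilde O(td)$. Thus (5) gives $\mathrm E'\mathcal E\lesssim\bar{\mathcal E}$, and it also lets us replace $z_j,U,U_0$ by their barred versions.

Second, $\sum_{w\in S}\sigma_j(w)$ does not depend on $j$, because swaps preserve the sizes. Bernstein's inequality for martingales therefore shows that, under each of these laws, very likely
$$H_v(j)-g_v-m\lesssim\sqrt{td}+t\sqrt d+\theta d\,|z_{j-1}|\lesssim\sqrt d\,\big(\omega^{-1/2}+\lambda|z_{j-1}|\big).\tag{7}$$

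*The derivative.* The derivative of $Z_{a,\zeta}(\psi)$ is the sum over $w$ of $p'_w$ times the expected increment of $W\psi$ as $\alpha_w$ goes from 0 to 1. Replace this increment by $(W\psi)(\alpha+1_w)-(W\psi)(\alpha)$. This matters only when $\alpha_w=1$. The change is then a second difference, of size $\tilde O(W/\sqrt d)$ in general and $\tilde O(W/d)$ for $\psi\equiv1$. Since $\sum_w|p'_w|\lesssim t\theta d$, we get
$$\frac{\partial_\zeta Z_{a,\zeta}(\psi)}{Z_{a,\zeta}(1)}=\mathrm E'\sum_wp'_w\Big[\frac{W(\alpha+1_w)}{W(\alpha)}\psi(\alpha+1_w)-\psi(\alpha)\Big]+\tilde O(p),\tag{8}$$
with error $\tilde O(\theta p)$ when $\psi\equiv1$.

Let $Q(\mathbf c)$ be the factor by which $W$ changes when $g$ is shifted by $e_v(\mathbf c)$, and put
$$F(\mathbf c)=Q(\mathbf c)\,\psi(g+e_v(\mathbf c))-\psi(g)\lesssim d^{-1/2}.$$
Let $\gamma$ be the trajectory of $v$. For $w\notin C(v)$ the bracket in (8) equals
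$$F(\mathbf c_v(w))+(r_w^\gamma-1)\psi+(r_w^\gamma-1)F(\mathbf c_v(w)).$$
Using this expression also for the at most $L$ nodes of $C(v)$ costs $\tilde O(\theta p)$. We now multiply by $p'_w=\theta p(M\chi(w))_a$ and sum over $w\in S$.

- The second term contributes $\tilde O(\lambda U_2)$.
- In the third term, replacing $r$ by $\tilde r$ costs $\tilde O(t\lambda\theta p)=\tilde O(\theta p)$. Grouping the nodes by pattern then gives $\tilde O(2^{\ell_v}\theta U_1)$.
- The first term, grouped by pattern, contributes $\tilde O(2^{\ell_v}\lambda U_0)$.

Thus (8) is bounded by the right side of 2).

For $\psi\equiv1$ we can treat the first term more precisely. By Lemma IV.1 and the linearity of $e_v$,
$$F(\mathbf c)=\sum_{j\in I(v)}b_j\mathbf c_j+\tilde O(1/d),\qquad b_j\lesssim d^{-1/2}.$$
By (1), $\sum_{w\in S}p'_w\sigma_{j-1}(w)=\theta d\,(Mz_{j-1})_a+O(\theta p)$. Consequently
$$\partial_\zeta\log Z_{a,\zeta}(1)=\theta d\sum_{j\in I(v)}\mathrm E'[b_j]\,(M\bar z_{j-1})_a+\tilde O(2^{\ell_v}\bar{\mathcal E}).\tag{9}$$
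This is bounded by the right side of 1).

Each assertion is trivial unless its error bound is below a suitable negative power of $L$. In that case all the $Z_{a,\zeta}(1)$ are within a constant factor of one another. Integrating in $\zeta$ and using (6) gives 1) and 2).

In case 3), both fields of the pair are determined by $Y$. So $e_v(\mathbf c)$ subtracts $\mathbf c_j$ from $g_v$ and changes nothing else, and we may take $b_j=s(g_v)/\sqrt d$. By (7) and Lemma IV.1,
$$\mathrm E's(g_v)=s(H_v(j)-m)+\tilde O(\omega^{-1/2}+\lambda\bar U).$$
Insert this in (9), integrate, and expand (6) to first order, using $M\bar z_{j-1}\in\mathbb R^k_0$. □

### C. The linear recursion

The next lemma is a one-sided variant of the moment argument of [10].

**Lemma IV.3.** *Let $Z=\sum_v\xi_v$ with $|\xi_v|\le b_v$ for constants $b_v$, and let $q\ge2$. Suppose that $\mathrm E[\xi_v\mid\mathcal G_v]\le\eta_v$ with $\eta_v\ge0$, and that $\|Z-\mathrm E[Z\mid\mathcal G_v]\|_q\le\Delta$ for every $v$. Then*
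$$\|Z_+\|_q\le\sum_v\|\eta_v\|_q+\Big(2q\Delta\sum_vb_v\Big)^{1/2}.$$

*Proof.* Let $N=\|Z_+\|_q$ and $Z_v=\mathrm E[Z\mid\mathcal G_v]$, so that $\|(Z_v)_+\|_q\le N$. By the mean value theorem and Hölder's inequality,
$$N^q=\sum_v\mathrm E\,\xi_v(Z_v)_+^{q-1}+\sum_v\mathrm E\,\xi_v\big(Z_+^{q-1}-(Z_v)_+^{q-1}\big)\le N^{q-1}\sum_v\|\eta_v\|_q+2q\Delta N^{q-2}\sum_vb_v.$$
Solving this quadratic inequality gives the claim. □

If the pair drawn at step $j$ is isolated in the forest of all $J^*$ pairs, put
$$X_j=\frac\lambda n\sum_{v\text{ in the pair}}\big(\sigma_j(v)-\sigma_{j-1}(v)\big)\,s(H_v(j)-m).$$
Otherwise put $X_j=0$. A swap moves the black colour to the larger field, and $s$ is nondecreasing. Hence $0\le X_j\lesssim\lambda/n$.

**Lemma IV.4.** *Very likely, for all $J\le J^*$, with $U=\max_{j\le J}|z_j|$,*
$$z_J=z_0+\sum_{j\le J}X_jMz_{j-1}+\tilde O\big((\omega^{-1/2}+\lambda U)(U+n^{-1/2})\big).$$

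*Proof.* We apply Lemma IV.3 three times, with $q=\log^2n$ and sums over $w\in T_J$. Each time $b_w\lesssim2^{\ell_w}$, so $\sum_wb_w\lesssim tn$.

We bound $\Delta$ by resampling given $\mathcal G_w$ and using (5), together with $\|D\|_q\lesssim td$ and $t^2\lambda\lesssim1$. Markov's inequality allows a union bound over the polynomially many choices of $J,v,\mathbf c,\gamma,a$ and signs.

*First application.* Take
$$\xi_w=\pm\chi_a(w)\mathbf 1\{\mathbf c_v(w)=\mathbf c\}-L^C\big(\lambda U+2^{\ell_w}\theta(U_0+U_1)\big).$$
The indicator is determined by $Y$. So Lemma IV.2(1) allows $\eta_w=L^C2^{\ell_w}(\lambda\bar U_2+\theta p)$, and $\Delta\lesssim1$. By (4), $\|Z_+\|_q/n\lesssim(\omega n)^{-1/2}$.

Nodes of $S\setminus T_J$ keep their initial colour. By Hoeffding's inequality and $|S\setminus T|\lesssim\sqrt n$, they very likely contribute $\tilde O(n^{-1/2})$ to $U_0$. Thus
$$U_0\lesssim U+t(U_0+\theta U_1)+n^{-1/2}.$$

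*Second application.* Take
$$\xi_w=\pm\chi_a(w)\mathbf 1\{\mathbf c_v(w)=\mathbf c\}\sqrt d\,(\tilde r_w^\gamma-1)-L^C2^{\ell_w}(\lambda U_0+\theta U_1).$$
Lemma IV.2(2) allows $\eta_w=L^C2^{\ell_w}(\lambda\bar U_2+p)$, and now $\Delta\lesssim1+t\sqrt d$. We get
$$U_1\lesssim U_0+t\theta U_1+tp+(1+td^{1/4})\,n^{-1/2}.$$
Multiply by $\theta$, and use $\theta tp\lesssim n^{-1/2}$ and $\theta td^{1/4}\lesssim1$. Since $L^Ct=o(1)$, the two inequalities together give
$$U_0+\theta U_1\lesssim U+n^{-1/2}.\tag{10}$$

*Third application.* Put $\psi_w=\sigma_J(w)-\sigma_0(w)$, so that $n(z_J-z_0)=\sum_w\chi(w)\psi_w$. For $w$ in an isolated pair drawn at step $j$, take
$$\xi_w=\pm\psi_w\big(\chi(w)-\lambda s(H_w(j)-m)Mz_{j-1}\big)_a-L^C\big(\theta U_0+\theta U_1+\omega^{-1/2}\lambda U+(\lambda U)^2\big).$$
For the remaining $\tilde O(t^2n)$ nodes take $\xi_w$ as in the first application, with $\psi_w$ in place of the indicator.

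Parts 3) and 1) of Lemma IV.2 allow the same $\eta_w$ as in the first application, and $\Delta\lesssim1$. The error in the recursion is therefore
$$\tilde O\big(t(U_0+\theta U_1)+\omega^{-1/2}U+\lambda U^2+t^2\lambda U+(\omega n)^{-1/2}\big).$$
Now apply (10). □

The random numbers $X_j$ act only as a clock, so we do not need to know their mean. Let $\delta=\omega^{-1/5}$, and let $\tau$ be the first step with $\lambda|z_\tau|\ge\delta$.

**Proposition IV.5.** *Let $\kappa$ be positive and simple (the model need not be ordered), and let $\omega\ge(\log n)^{C_0}$. With probability at least $1-\omega^{-c}$ we have $\tau\le J^*$ and*
$$z_\tau/|z_\tau|=\varsigma\varphi+o(1).$$

*Proof.* Fix a small $c_1>0$. By Chebyshev's inequality and the Berry–Esseen theorem, with probability $1-O(\omega^{-c_1})$,
$$|z_0|\le\omega^{c_1}n^{-1/2},\qquad|\langle\varphi,z_0\rangle|\ge\omega^{-c_1}n^{-1/2}.$$

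Let $\Lambda_J=\prod_{j\le J}(1+\kappa X_j)$. Since $X_j=o(1)$, the norm of $I+X_jM$ on $\mathbb R^k_0$ is $1+\kappa X_j$. Put $N=n^{-1/2}+\max|z_J|/\Lambda_J$, with the maximum over $J\le\min(\tau,J^*)$.

In this range $\lambda U\le2\delta$, so the error in Lemma IV.4 is $\tilde O(\delta N\Lambda_J)$. As $\sum_jX_j\lesssim1$, variation of constants gives
$$z_J=\prod_{j\le J}(I+X_jM)\,z_0+\tilde O(\delta N\Lambda_J).\tag{11}$$
It follows that $N\le2(|z_0|+n^{-1/2})$. Substituting this back, we obtain
$$\tfrac12\omega^{-c_1}n^{-1/2}\Lambda_J\le|z_J|\le2\omega^{c_1}n^{-1/2}\Lambda_J.\tag{12}$$

Call an isolated pair *good* if it has a white node with $g\ge\mu+(K_0+1)\sqrt d$ and a black node with $g\le\mu-(K_0+1)\sqrt d$. By independence and the central limit theorem, very likely at least $cJ^*$ pairs are good.

If $\tau>J^*$, then (7) and Lemma IV.1(3) give $X_j\ge2\lambda/n$ for every good pair. Then $\Lambda_{J^*}\ge e^{c'L}$, which contradicts (12) because $|z_J|=O(1)$. So $\tau\le J^*$.

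At step $\tau$, (12) gives $\Lambda_\tau\ge\delta\omega^{1-c_1}/2\ge\omega^{1/2}$. The product in (11) multiplies $\varphi$ by $\Lambda_\tau$. It multiplies the other eigenvectors by at most $\Lambda_\tau^{1-c_2}$ in absolute value, where $c_2>0$ depends only on the spectrum of $M$. For $c_1$ small enough, both these components and the error in (11) are $o(\Lambda_\tau|\langle\varphi,z_0\rangle|)$. □

## V. The output of the algorithm

From now on a bound on the spectral norm is enough. We use [12, Theorem 5.2]: if edges are independent with probabilities $O(d/n)$ and $d\ge\log n$, then $\|A-\mathrm EA\|=O(\sqrt d)$ with probability at least $1-1/n$.

Define $\epsilon(\sigma)=d^{-1/2}\big(A-(p_{x_ux_v})_{u,v}\big)\sigma$. Then
$$h_\sigma(v)=p\sum_w\sigma(w)+\sqrt d\,\big(\lambda(Mz(\sigma))_{x_v}+\epsilon_v(\sigma)\big),\tag{13}$$
and $\epsilon$ is a linear map of Euclidean operator norm $O(1)$.

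We fix the graph and $\sigma_0$, and assume that each class of nodes with given label and initial colour has its expected size up to $\sqrt n\log n$. The *drift* of a quantity is $n$ times its expected change in one step.

We also use the standard *barrier estimate*, which follows from an exponential supermartingale. Suppose a process has steps $O(1/n)$ and drift at least $c$ inside an interval of length $l$. Then it crosses the interval downwards within $N$ steps with probability $O(Ne^{-c'nl})$.

**Lemma V.1.** *If $(Mz)_a-(Mz)_b\ge\gamma>0$, then a step moves a black colour from $V_b$ to $V_a$ with probability*
$$2\pi_a\pi_b(1-y_a)y_b+O((\lambda\gamma)^{-2})+o(1),$$
*and from $V_a$ to $V_b$ with probability $O((\lambda\gamma)^{-2})$.*

*Proof.* Only $O(n/(\lambda\gamma)^2)$ nodes have $|\epsilon_v(\sigma)|\ge\lambda\gamma/2$. By (13), among the other nodes every field in $V_a$ exceeds every field in $V_b$. □

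Let $\Pi_a=\pi_1+\dots+\pi_a$. Define $y^+$ by
$$\sum_{b\le a}\pi_by_b^+=\min(\Pi_a,\rho)\qquad\text{for all }a.$$
So the black nodes fill $V_1,V_2,\dots$ in turn. Define $y^-$ in the same way from $V_k$ backwards. These are the two *sweep cuts* of size $\rho$ along $\varphi$. We can now state the main result.

**Proposition V.2.** *There is an absolute constant $C_0$ with the following property. Let the model be ordered and let $\omega\ge(\log n)^{C_0}$. For every $\varepsilon>0$ there are $K,c>0$ such that, for large $n$, with probability at least $1-\omega^{-c}$,*
$$|y(\sigma_j)-y^{\varsigma}|\le\varepsilon\qquad\text{for all }Kn\le j\le e^{cn}.$$

*Proof.* Reversing the order of the blocks preserves the hypothesis, so let $\varsigma=+$. Put $u_a=z_a-z_{a+1}$. By Propositions II.1 and IV.5, all $u_a\ge c_1\delta/\lambda$ at the stopping time $\tau\le J^*$.

*Step 1: the drift at small times.* Given the labels and $\sigma_0$, each $\epsilon_v(\sigma_0)$ is a sum of independent terms with total variance $1+O(1/\omega)$. By the Berry–Esseen theorem its distribution function is within $O(1/\omega)$ of the standard normal one, $\Phi$.

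Two nodes share only one potential edge, so events concerning their fields have covariance $O(p)=O(\omega^{-2})$. Apply Chebyshev's inequality at $\omega^{1/3}$ quantiles. With probability $1-O(1/\omega)$, the empirical distribution function of $\epsilon_v(\sigma_0)$ in every class is within $O(\omega^{-1/3})$ of $\Phi$.

After $j$ steps we have $\|\epsilon(\sigma_j)-\epsilon(\sigma_0)\|^2=O(j)$. So all but $O((j/n)^{1/3}n)$ nodes have their initial colour and have $\epsilon_v$ within $(j/n)^{1/3}$ of its initial value. Put $\Theta(x)=2\Phi(x/\sqrt2)-1$. By (13), the drift of $z_a$ is
$$4\rho(1-\rho)\sum_b\pi_b\,\Theta\big(\lambda(Mz)_a-\lambda(Mz)_b\big)+O\big((j/n)^{1/3}+\omega^{-1/3}\big).$$

If all $u_b>0$, the ordering gives $(Mz)_a-(Mz)_{a+1}\ge c\max_bu_b$. Since $\Theta$ is increasing, the drift of *every* $u_a$ is then at least
$$c\min\{1,\lambda\max_bu_b\}-O\big((j/n)^{1/3}+\omega^{-1/3}\big).\tag{14}$$

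*Step 2: reaching a macroscopic imbalance.* By Azuma's inequality, during the first $n$ steps the martingale parts of the $u_a$ are very likely at most $n^{-1/2}\log n=o(\delta/\lambda)$.

For $O(n/(\delta\lambda))$ steps after $\tau$, the error in (14) is $\tilde O(\omega^{-4/15})=o(\delta)$. During these steps every $u_a$ therefore stays above $c_1\delta/(2\lambda)$ and has drift at least $c\delta$. If the implied constant is large enough, all $u_a\ge2/\lambda$ at the end.

From then on, (14) is bounded below by a positive constant until step $s_0n$, for a small constant $s_0$. At that step all the $u_a$ exceed a positive constant.

*Step 3: the differential equation.* While $My$ is strictly decreasing with gaps bounded below, Lemma V.1 gives the drift of $y$, up to $o(1)$, as the right side of
$$\dot y_a=2(1-y_a)N_a-2y_aN'_a,\qquad N_a=\sum_{b>a}\pi_by_b,\quad N'_a=\sum_{b<a}\pi_b(1-y_b).\tag{15}$$
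Since $N_a\ge N_{a+1}$ and $N'_a\le N'_{a+1}$,
$$\dot y_a-\dot y_{a+1}\ge-2(N_a+N'_a)(y_a-y_{a+1}).$$
Also $\dot y_1\ge0$. So the solution started from the state at step $s_0n$ remains a nonincreasing vector with $y_1\ge\rho+c$. The gaps of $My$ thus stay bounded below, both along the solution and in a neighbourhood of it.

By the differential equation method [13], that is, by Azuma's and Gronwall's inequalities, the process very likely follows this solution to any fixed accuracy over any fixed time.

The partial sums $Y_a=\sum_{b\le a}\pi_by_b$ satisfy the closed equations
$$\dot Y_a=2(\Pi_a-Y_a)(\rho-Y_a).$$
Hence the deficits $D_a=\min(\Pi_a,\rho)-Y_a$ obey $\dot D_a\le-2D_a^2$. The process therefore enters any prescribed neighbourhood of $y^+$ by step $Kn$, for a suitable $K$.

Finally, $My^+$ is strictly decreasing. So near $y^+$ each $D_a$ has drift at most $-2D_a^2+o(1)$, and always $D_a\ge-o(1)$. The barrier estimate keeps all the deficits small until step $e^{cn}$. □

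This answers the question asked in the introduction.

**Corollary V.3.** *Under the conditions of Proposition V.2, let $\rho=\sum_{a\in\mathcal U}\pi_a$ for a nonempty proper set $\mathcal U$ of blocks. Fix a small $\varepsilon>0$ and stop each run after $Kn$ steps, with $K$ large. Call a run successful if its black set differs from $\bigcup_{a\in\mathcal U}V_a$ in at most $\varepsilon n$ nodes.*

1) *If $\mathcal U=\{1,\dots,b\}$ or $\mathcal U=\{b,\dots,k\}$, a run is successful with probability $1/2+o(1)$.*
2) *For every other $\mathcal U$, in particular for a single inner block, there is $c>0$ such that with probability $1-o(1)$ none of $\omega^c$ runs on the same graph is successful.*

*Proof.* In case 1) the indicator of $\mathcal U$ is exactly one of $y^+$ and $y^-$. In case 2) it is neither, and we take a union bound over the runs. □

When $\theta=1$ and $d=n^b$ with $0<b<1$, the number of restarts ruled out in 2) is a power of $n$. For $k=2$, part 1) shows that the success probability of about one half, derived in [1] for unequal blocks in the mean-field model, is also correct for our SBM.

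## VI. Comparison with the mean-field SBM

Let us take three blocks joined in a path, with $\pi=(1/4,1/2,1/4)$, $\theta=1$, and
$$(p_{ab})=p\begin{pmatrix}4-2\beta&\beta&0\\ \beta&2-\beta&\beta\\0&\beta&4-2\beta\end{pmatrix},\qquad0<\beta<2/3.$$
We ask for a bisection, so $\rho=1/2$.

The eigenvectors of $M$ in $\mathbb R^3_0$ are $(1,0,-1)$ and $(-1,1,-1)$, with eigenvalues $1-\beta/2$ and $1-\beta$. By Proposition II.1 the model is ordered, and $y^+=(1,1/2,0)$.

### A. Sparse case

**Proposition VI.1.** *Let $(\log n)^{2C_0}\le d\le n/(\log n)^{2C_0}$. With high probability the minimum bisection cuts $(\beta/4+o(1))pn^2$ edges, and this value is attained with $y=(0,1,0)+o(1)$. For every $\varepsilon>0$ there are $K,c>0$ such that, with probability at least $1-\omega^{-c}$, the algorithm cuts at least $((2+\beta)/16-\varepsilon)pn^2$ edges at all steps from $Kn$ to $e^{cn}$.*

*Proof.* By the spectral norm bound, every bisection cuts $(1-\langle z,Mz\rangle+o(1))pn^2/4$ edges. Up to $o(1)$, the feasible vectors are $z=u(-1,1,-1)+v(1,0,-1)$ with $|u|+|v|\le1$. For these,
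$$\langle z,Mz\rangle=(1-\beta)u^2+(1-\beta/2)v^2/2.$$
As $\beta<2/3$, the maximum is at $u=\pm1$. Proposition V.2 says that the algorithm approaches $v=\pm1$ instead. □

The ratio $(2+\beta)/(4\beta)$ of the two cuts is arbitrarily large for small $\beta$.

### B. Mean-field and dense cases

**Proposition VI.2.** *Consider the same example, either in the mean-field SBM with any $p$ or in the SBM with constant $p\le1/4$. There is $c>0$ such that, for every $\varepsilon>0$, some $K$ and all large $n$, the algorithm reaches $|y-(0,1,0)|\le\varepsilon$ within $Kn$ steps with probability at least $c$.*

*Proof.* Fix a large constant $K_1$. By the central limit theorem, $z_1,z_3\le-2K_1n^{-1/2}$ holds initially with probability bounded away from zero.

In the region $z_1,z_3\le-K_1n^{-1/2}$ we have $z_2=-(z_1+z_3)/2\ge K_1n^{-1/2}$, and
$$(Mz)_2=(1-\beta)z_2,\qquad(Mz)_1,\,(Mz)_3\le\beta z_2/2.$$
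So Lemma V.1 applies to moves into $V_2$, with $\gamma=(1-3\beta/2)z_2$. In the dense case its error term is $O(1/(nz_2^2))=O(K_1^{-2})$. In the mean-field case this term is absent, because the fields within a block differ only by $O(p)$.

Even if every possible move from $V_3$ to $V_1$ is accepted, the drift of $y_1$ is at most
$$(1-y_1)y_3/2-y_1(1-y_2)+O(K_1^{-2})+o(1).$$
Near the boundary $z_1=-K_1n^{-1/2}$ we have $y_1=1/2+o(1)$ and $y_3=2(1-y_2)-1/2+o(1)$. There the main term equals $-1/8+o(1)$. The same holds for $y_3$. By the barrier estimate, the process very likely stays in the region for $Kn$ steps.

In this region the drift of $y_2$ is $(1-y_2)^2-O(1/(nz_2^2))-o(1)$. For large $K_1$, this is at least $(1-y_2)^2/2$ as long as $y_2$ is bounded away from 1. Azuma's inequality completes the proof. □

Thus Proposition V.2 needs an upper bound on the density, and ours is optimal up to a power of $\log n$. In a dense graph the initial imbalance already shifts the fields by an amount comparable to their noise. In a sparse graph it must first be amplified, and the amplification removes the direction that leads to the optimum.

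## VII. Conclusion and Future Research

For an SBM with independent labels, equal expected degrees and $\omega\ge(\log n)^{C_0}$, we have established the following:

- if the leading eigenvalue is positive and simple, the first phase of the algorithm selects the leading eigenvector;
- if the blocks are ordered, the output has the block composition of one of the two sweep cuts;
- for ordered blocks, "one-vs-rest" can remove an end block but cannot extract an inner one;
- the mean-field SBM can predict success after a few restarts when the sparse SBM does not allow it.

The results also have limitations:

- the constant $C_0$ is large, so the degrees of order $\log n$ used in the simulations of [1] are not covered;
- we describe the share of black nodes in each block, and do not prove exact recovery;
- for models that are not ordered, only the first phase is described.

Two questions seem natural for future research. The first is whether generic unordered models also have just two outcomes. The second is the true exponent in the number of restarts needed to find an inner block.
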